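\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Ei}{Ei}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bn}{\mathbf{n}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Derivation of the Law of $2\times2$ Complex Gaussian Gram Matrices with Arbitrary Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathbf{H}$ be a $2\times2$ matrix of independent, centered, circularly symmetric complex Gaussian entries with arbitrary positive variances. Auguin, Morales-Jimenez and McKay found the density of $\mathbf{W}=\mathbf{H}\mathbf{H}^\dagger$ by integrating over the unitary group and summing a double series. We give a short proof of their formula that rests on one fact, due to Archimedes: the height of a uniform point on a sphere is uniform. The proof represents the integral to be computed as an average over three random directions in $\mathbb{R}^3$, and then changes the order of averaging. It uses no matrix factorization, matrix Jacobian, Wishart density, unitary integral or series. Their joint eigenvalue density follows by one change of scalar variables.
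\end{abstract}

\begin{IEEEkeywords}
Random matrix theory, variance profile, eigenvalue distribution, Archimedes' theorem.
\end{IEEEkeywords}

\section{Introduction}
This paper revisits the distribution of the Gram matrix $\mathbf{W}=\mathbf{H}\mathbf{H}^\dagger$ of a $2\times2$ matrix $\mathbf{H}$ whose entries are independent, with
\begin{align}\label{eq:model}
\mathbf{H}_{ij}\sim\mathcal{CN}(0,\phi_{ij}),\qquad \phi_{ij}>0,\quad i,j=1,2.
\end{align}
No relation among the four variances is assumed.

When the two columns of $\mathbf{H}$ have the same covariance, $\mathbf{W}$ is a complex Wishart matrix and its law is classical \cite{James}. In general it is a sum of two rank-one Wishart matrices with different covariances. Sums of two complex Wishart matrices were treated by Kumar \cite{Kumar} and by Akemann, Checinski and Kieburg \cite{ACK}, but under the assumption that each summand has full rank, which excludes (\ref{eq:model}).

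In communications, (\ref{eq:model}) describes Rayleigh fading between two users and two receive antennas when each link has its own path loss. For this channel, Auguin, Morales-Jimenez and McKay \cite{AMM} obtained the densities of $\mathbf{W}$ and of its eigenvalues, and applied them to outage rates. Their formula for the matrix density is short, but its derivation is not. It passes through an $LQ$ factorization, a four-angle parametrization of the unitary group, two tabulated Bessel integrals, a double series and a Cholesky change of variables.

Here we prove the same formulas, for all positive variances, by elementary means. The key observation is that the normalized value of $|\mathbf{W}_{12}|^2$ is given by the spherical law of cosines. The calculation thereby becomes an average over three independent random directions in $\mathbb{R}^3$, which Archimedes' theorem evaluates in two lines. The formulas belong to \cite{AMM}, and our contribution is their proof. Section~\ref{sec:connection} credits the classical ideas involved and compares the argument with the standard Wishart approach.

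\section{Main results}
Throughout, we write
\[
\mathbf{W}=\begin{pmatrix}w_1&w_3\\ w_3^\star&w_2\end{pmatrix},\qquad
K=\frac{1}{\phi_{11}\phi_{12}\phi_{21}\phi_{22}},
\]
\[
s_i=\frac1{\phi_{i1}}+\frac1{\phi_{i2}},\qquad
\epsilon_i=\frac1{\phi_{i1}}-\frac1{\phi_{i2}},
\]
and $S(t)=\sinh(t)/t$, with $S(0)=1$. The probability density function (PDF) of $\mathbf{W}$ is taken with respect to $dw_1\,dw_2\,d(\mathrm{Re}\,w_3)\,d(\mathrm{Im}\,w_3)$.

\begin{theorem}[{\cite[Theorem 1]{AMM}}]\label{th:W}
Under (\ref{eq:model}), the PDF of $\mathbf{W}$ on the cone $\mathbf{W}\succeq\mathbf{0}$ is
\begin{align}\label{eq:pW}
p(\mathbf{W})=\frac{K}{\pi}\,e^{-\frac12(w_1s_1+w_2s_2)}\,S(R),
\end{align}
where
\begin{align}\label{eq:R}
R=\tfrac12\sqrt{(w_1\epsilon_1-w_2\epsilon_2)^2+4|w_3|^2\epsilon_1\epsilon_2}.
\end{align}
\end{theorem}

\begin{proof}
The full argument is in Appendix~\ref{ap:W}. In outline, each row of $\mathbf{H}$ contributes a direction in $\mathbb{R}^3$, and the unequal variances weight both directions exponentially along a common axis. Only the angle between the two directions enters $|w_3|$, so the axis may be taken to be random. Averaging over the axis first produces $S(R)$.
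\end{proof}

\begin{theorem}[{\cite[Theorem 2]{AMM}}]\label{th:eig}
Under (\ref{eq:model}), the ordered eigenvalues $\lambda_1\ge\lambda_2>0$ of $\mathbf{W}$ have the joint PDF
\begin{align}
p(\lambda_1,\lambda_2)&=K(\lambda_1-\lambda_2)^2\nonumber\\
&\quad\times\int_0^{\pi/2}e^{-\nu/2}\,S\bigl(\tfrac12\sqrt\eta\bigr)\sin(2\kappa)\,d\kappa,\label{eq:peig}
\end{align}
where $a=\cos^2\kappa$, $b=\sin^2\kappa$ and
\begin{align*}
\nu&=(a\lambda_1+b\lambda_2)s_1+(b\lambda_1+a\lambda_2)s_2,\\
\eta&=(a\lambda_1+b\lambda_2)^2\epsilon_1^2+(b\lambda_1+a\lambda_2)^2\epsilon_2^2\\
&\quad+2\bigl(ab(\lambda_1-\lambda_2)^2-\lambda_1\lambda_2\bigr)\epsilon_1\epsilon_2.
\end{align*}
\end{theorem}

\begin{proof}
This is derived from Theorem~\ref{th:W} in Appendix~\ref{ap:eig}.
\end{proof}

\begin{remark}[Meaning of the square root]
The proof identifies $R$ as the length of a sum of two vectors in $\mathbb{R}^3$. The radicand in (\ref{eq:R}) is thus nonnegative even when $\epsilon_1\epsilon_2<0$. The hypothesis of \cite{AMM} that some $\epsilon_i$ be nonzero is not needed once we set $S(0)=1$.
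\end{remark}

\subsection{Equal variances in one row}
When $\epsilon_2=0$, the PDF (\ref{eq:pW}) is constant in $w_3$ on its support. The laws of the extreme eigenvalues can then be read off directly from the entries of $\mathbf{W}$.

\begin{corollary}[{\cite[Corollary 1]{AMM}}]\label{cor}
Suppose that $\phi_{21}=\phi_{22}=\phi_3$ and $\{\phi_{11},\phi_{12}\}=\{\phi_1,\phi_2\}$, with $d=\phi_2-\phi_1>0$. Then $p(\mathbf{W})=u_1(w_1)u_2(w_2)/\pi$ for $\mathbf{W}\succeq\mathbf{0}$, where
\[
u_1(w)=\frac{e^{-w/\phi_2}-e^{-w/\phi_1}}{w\,d},\qquad
u_2(w)=\frac{e^{-w/\phi_3}}{\phi_3^2}.
\]
Suppose also that $\phi_3\notin\{\phi_1,\phi_2\}$. With $\Ei$ the exponential integral, put
\begin{align*}
g(x)&=\Ei(x/\phi_3-x/\phi_2)-\Ei(x/\phi_3-x/\phi_1),\\
h(x)&=\Ei(-x/\phi_2)-\Ei(-x/\phi_1),\\
k(x)&=\phi_2e^{-x/\phi_2}-\phi_1e^{-x/\phi_1},
\end{align*}
and $\ell=\log|(\phi_3-\phi_2)/(\phi_3-\phi_1)|$. Then
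\begin{align}\label{eq:c1}
p(\lambda_1,\lambda_2)=\frac{e^{-\frac{\lambda_1+\lambda_2}{\phi_3}}}{\phi_3^2\,d}(\lambda_1-\lambda_2)\bigl(g(\lambda_1)-g(\lambda_2)\bigr)
\end{align}
and, for $x>0$,
\begin{align}
\mathbb{P}(\lambda_2\le x)&=1-d^{-1}e^{-x/\phi_3}\bigl(k(x)+xh(x)\bigr),\label{eq:c2}\\
\mathbb{P}(\lambda_1\le x)&=d^{-1}(1-e^{-x/\phi_3})\bigl(d-k(x)\bigr)\nonumber\\
&\quad+d^{-1}xe^{-x/\phi_3}\bigl(h(x)-g(x)+\ell\bigr).\label{eq:c3}
\end{align}
\end{corollary}

\begin{proof}
The integrals are carried out in Appendix~\ref{ap:cor}.
\end{proof}

\subsection{Connection to Wishart models and directional statistics}\label{sec:connection}
Standard random matrix tools offer another route to Theorem~\ref{th:W}, already shorter than that of \cite{AMM}. One writes $\mathbf{H}=\mathbf{W}^{1/2}\mathbf{Q}$ with $\mathbf{Q}$ unitary, and imports the Jacobian and normalizing constant behind the complex Wishart density \cite{James}. One then integrates out $\mathbf{Q}$ by the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ}, and identifies $2R$ as the gap between the eigenvalues of $\diag(\epsilon_1,\epsilon_2)\mathbf{W}$. This route needs two matrix integration formulas and an eigenvalue computation.

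The $2\times2$ case of the Harish-Chandra--Itzykson--Zuber formula is well known to be a form of Archimedes' theorem. In our proof, that theorem also does the work of the Wishart Jacobian and its constant, since it makes the cosine of the angle between two random directions uniform. The eigenvalue computation is replaced by expanding the squared length of a sum of two vectors.

The geometric ingredients are classical. Viewing a vector of $\mathbb{C}^2$ as a direction in $\mathbb{R}^3$ is the Poincar\'e--Bloch sphere construction. It is combined with Archimedes' theorem, for example, in the study of $2\times2$ quadratic forms in \cite{Dunkl}. Averaging an exponential weight over its axis is familiar from directional statistics, where it accounts for the hyperbolic sine in Fisher's law for the length of a resultant \cite{Fisher,MJ}. Identity (\ref{eq:key}) below is a version of that calculation for two directions with unequal weights. We are not aware of an earlier application of it to (\ref{eq:model}). None of the results cited in this subsection is assumed in the proofs.

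\appendix

\subsection{Proof of Theorem \ref{th:W}}\label{ap:W}
In terms of the colatitude $\alpha$ and longitude $\beta$ about any axis, the area element of the unit sphere in $\mathbb{R}^3$ is $\sin\alpha\,d\alpha\,d\beta=|d(\cos\alpha)|\,d\beta$. This is Archimedes' theorem: \emph{the height $\cos\alpha$ and the longitude $\beta$ of a uniform unit vector $\bn$ are independent and uniform on $[-1,1]$ and $[0,2\pi)$.} In particular, for $\mathbf{v}\in\mathbb{R}^3$,
\begin{align}\label{eq:arch}
\mathbb{E}\,e^{-\bn\cdot\mathbf{v}}=\frac12\int_{-1}^1e^{-\|\mathbf{v}\|x}\,dx=S(\|\mathbf{v}\|).
\end{align}

\emph{Step 1: Moduli and phases.} The $|\mathbf{H}_{ij}|^2$ are exponential with means $\phi_{ij}$, the phases of the $\mathbf{H}_{ij}$ are uniform, and these eight variables are independent. Define $x_i\in[-1,1]$ by
\[
|\mathbf{H}_{i1}|^2=\tfrac12w_i(1+x_i),\qquad|\mathbf{H}_{i2}|^2=\tfrac12w_i(1-x_i).
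\]
This substitution has Jacobian $w_i/2$ in row $i$. Hence, with $t_i=w_i\epsilon_i/2$, the PDF of $(w_1,w_2,x_1,x_2)$ is
\begin{align}\label{eq:wx}
Kw_1w_2\,e^{-\frac12(w_1s_1+w_2s_2)}\cdot\tfrac14\,e^{-t_1x_1-t_2x_2}.
\end{align}
The off-diagonal entry $w_3=\mathbf{H}_{11}\mathbf{H}_{21}^\star+\mathbf{H}_{12}\mathbf{H}_{22}^\star$ is a sum of two terms with independent uniform phases. Thus
\[
w_3=e^{\mathrm{i}\psi}\bigl(|\mathbf{H}_{11}\mathbf{H}_{21}|+e^{\mathrm{i}\theta}|\mathbf{H}_{12}\mathbf{H}_{22}|\bigr),
\]
where $\psi,\theta$ are uniform, and independent of each other and of the moduli. Squaring the modulus gives
\begin{align}
|w_3|^2&=\tfrac12w_1w_2(1+c),\label{eq:q}\\
c&=x_1x_2+\sqrt{(1-x_1^2)(1-x_2^2)}\,\cos\theta.\label{eq:cos}
\end{align}

\emph{Step 2: Three random directions.} Let $\bn_0,\bn_1,\bn_2$ be independent uniform unit vectors. Given $\bn_0$, take it as the axis. By Archimedes' theorem, the heights $x_i=\bn_0\cdot\bn_i$ $(i=1,2)$ and the difference $\theta$ (mod $2\pi$) of the longitudes of $\bn_1$ and $\bn_2$ are independent and uniform. In these coordinates, $\bn_1\cdot\bn_2$ is exactly (\ref{eq:cos}). So, for fixed $t_1,t_2$ and any Borel $f\ge0$,
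\begin{align}
&\int_0^{2\pi}\!\!\int_{[-1,1]^2}f(c)\,e^{-t_1x_1-t_2x_2}\,\frac{dx_1\,dx_2}{4}\,\frac{d\theta}{2\pi}\nonumber\\
&\quad=\mathbb{E}\bigl[f(\bn_1\cdot\bn_2)\,e^{-\bn_0\cdot(t_1\bn_1+t_2\bn_2)}\bigr]\nonumber\\
&\quad=\mathbb{E}\bigl[f(\bn_1\cdot\bn_2)\,S(\|t_1\bn_1+t_2\bn_2\|)\bigr]\nonumber\\
&\quad=\int_{-1}^1f(c)\,S\Bigl(\sqrt{t_1^2+t_2^2+2t_1t_2c}\Bigr)\,\frac{dc}{2}.\label{eq:key}
\end{align}
The second equality averages over $\bn_0$ first, using (\ref{eq:arch}). The third holds because $\bn_1\cdot\bn_2$, the height of $\bn_2$ along $\bn_1$, is uniform on $[-1,1]$.

\emph{Step 3: Reading off the PDF.} Put $q=|w_3|^2$. By (\ref{eq:q}), we have $dq=w_1w_2\,dc/2$, and the radicand in (\ref{eq:key}) is
\[
(t_1-t_2)^2+2t_1t_2(1+c)=(t_1-t_2)^2+q\,\epsilon_1\epsilon_2=R^2.
\]
Therefore (\ref{eq:wx}) and (\ref{eq:key}) show that $(w_1,w_2,q)$ has the PDF
\begin{align}\label{eq:pq}
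\rho(w_1,w_2,q)=K\,e^{-\frac12(w_1s_1+w_2s_2)}\,S(R)
\end{align}
on $w_1,w_2>0$, $0<q<w_1w_2$. The factor $e^{\mathrm{i}\psi}$ makes $\arg w_3$ uniform and independent of $(w_1,w_2,q)$. Since area in the $w_3$-plane is $\frac12\,dq\,d(\arg w_3)$, we get $p(\mathbf{W})=\rho/\pi$, which is (\ref{eq:pW}).\hfill$\square$

\subsection{Proof of Theorem \ref{th:eig}}\label{ap:eig}
The trace and determinant of $\mathbf{W}$ give
\[
w_2=\lambda_1+\lambda_2-w_1,\qquad q=(\lambda_1-w_1)(w_1-\lambda_2).
\]
These equations map the region $0<\lambda_2<w_1<\lambda_1$ bijectively onto the domain of (\ref{eq:pq}). At fixed $w_1$,
\[
\left|\frac{\partial(w_2,q)}{\partial(\lambda_1,\lambda_2)}\right|
=(\lambda_1-w_1)+(w_1-\lambda_2)=\lambda_1-\lambda_2,
\]
and so
\begin{align}\label{eq:line}
p(\lambda_1,\lambda_2)=(\lambda_1-\lambda_2)\int_{\lambda_2}^{\lambda_1}\rho(w_1,w_2,q)\,dw_1.
\end{align}
Substitute $w_1=a\lambda_1+b\lambda_2$, so that $|dw_1|=(\lambda_1-\lambda_2)\sin(2\kappa)\,d\kappa$. Then $w_2=b\lambda_1+a\lambda_2$ and $q=ab(\lambda_1-\lambda_2)^2$. Hence $w_1s_1+w_2s_2=\nu$ and, because $w_1w_2=q+\lambda_1\lambda_2$,
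\[
4R^2=w_1^2\epsilon_1^2+w_2^2\epsilon_2^2+2(q-\lambda_1\lambda_2)\epsilon_1\epsilon_2=\eta.
\]
This turns (\ref{eq:line}) into (\ref{eq:peig}).\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}\label{ap:cor}
Here $R=w_1|\epsilon_1|/2$ and $K/|\epsilon_1|=1/(\phi_3^2d)$, so (\ref{eq:pq}) becomes $\rho=u_1(w_1)u_2(w_2)$. Since $\Ei'(y)=e^y/y$,
\[
u_1(w)=h'(w)/d,\qquad e^{w/\phi_3}u_1(w)=g'(w)/d.
\]
Inserting the second identity in (\ref{eq:line}) gives (\ref{eq:c1}).

Next, $\lambda_2>x$ means $\mathbf{W}-x\mathbf{I}\succ\mathbf{0}$, that is, $w_1,w_2>x$ and $q<(w_1-x)(w_2-x)$. As $\rho$ does not depend on $q$,
\[
\mathbb{P}(\lambda_2>x)=\prod_{i=1}^2\int_x^\infty(w-x)\,u_i(w)\,dw.
\]
The two factors are $(k(x)+xh(x))/d$ and $e^{-x/\phi_3}$, which proves (\ref{eq:c2}).

Similarly, $\lambda_1\le x$ means $w_1,w_2\le x$ and $q\le(x-w_1)(x-w_2)$. Together with $0<q<w_1w_2$, this confines $q$ to an interval of length
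\[
w_1w_2-x\max(w_1+w_2-x,0).
\]
Use $\int_0^ywu_2(w)\,dw=1-e^{-y/\phi_3}(1+y/\phi_3)$ with $y=x$ and, after a shift, with $y=w_1$. The integral of the above length against $u_2(w_2)$ over $(0,x)$ is then
\[
w_1(1-e^{-x/\phi_3})-xe^{-x/\phi_3}(e^{w_1/\phi_3}-1).
\]
It remains to integrate against $u_1(w_1)$ over $(0,x)$. We have
\begin{align*}
\int_0^xw\,u_1(w)\,dw&=\frac{d-k(x)}{d},\\
\int_0^x(e^{w/\phi_3}-1)\,u_1(w)\,dw&=\frac{g(x)-h(x)-\ell}{d},
\end{align*}
where $(g-h)(0^+)=\ell$ because $\Ei(y)-\log|y|$ has a finite limit as $y\to0$. This proves (\ref{eq:c3}).\hfill$\square$

\begin{thebibliography}{9}
\bibitem{James} A. T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol.~35, no.~2, pp.~475--501, 1964.

\bibitem{Kumar} S. Kumar, ``Eigenvalue statistics for the sum of two complex Wishart matrices,'' \emph{EPL}, vol.~107, 60002, 2014.

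\bibitem{ACK} G. Akemann, T. Checinski, and M. Kieburg, ``Spectral correlation functions of the sum of two independent complex Wishart matrices with unequal covariances,'' arXiv:1509.03466, 2015.

\bibitem{AMM} N. Auguin, D. Morales-Jimenez, and M. R. McKay, ``Exact statistical characterization of $2\times2$ Gram matrices with arbitrary variance profile,'' arXiv:1705.05214, 2017.

\bibitem{HC} Harish-Chandra, ``Differential operators on a semisimple Lie algebra,'' \emph{Amer. J. Math.}, vol.~79, pp.~87--120, 1957.

\bibitem{IZ} C. Itzykson and J.-B. Zuber, ``The planar approximation. II,'' \emph{J. Math. Phys.}, vol.~21, pp.~411--421, 1980.

\bibitem{Dunkl} C. F. Dunkl, P. Gawron, J. A. Holbrook, Z. Pucha{\l}a, and K. \.Zyczkowski, ``Numerical shadows: measures and densities on the numerical range,'' arXiv:1010.4189, 2010.

\bibitem{Fisher} R. A. Fisher, ``Dispersion on a sphere,'' \emph{Proc. Roy. Soc. London A}, vol.~217, pp.~295--305, 1953.

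\bibitem{MJ} K. V. Mardia and P. E. Jupp, \emph{Directional Statistics}. Chichester: Wiley, 2000.
\end{thebibliography}

\end{document}
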